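# Exactly Tight L0-norm Certified Robustness of Top-*k* Predictions via List Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized ablation defends against $\ell_0$-norm perturbations by classifying random subsets of $e$ of the $d$ input features. Jia et al. (2022) certified the $k$ most frequent labels and showed that their radius is tight up to one feature. That radius is always below $(d/e)\ln(k+1)$. In this work, we show that the ceiling comes from ranking labels by frequency. For any given attack budget, we build a top-$k$ classifier from the same ablated predictions whose certificate dominates theirs for every vector of label probability bounds. We characterize exactly which guarantees in terms of the true label's probability any top-$k$ classifier can offer, for radii up to $d/(k+1)$, and our certificate attains this limit. We also determine the cost of not knowing the budget, with the sharp leading constant. For instance, a single classifier that serves a wide range of confidence levels reaches radius about $(d-e)/(1+e^{1/k})$. Finally, we achieve our certificate up to a margin $\varepsilon$ with a number of base classifier evaluations that is independent of $d$ and $e$ and quasi-polynomial in $1/\varepsilon$.

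## 1 Introduction

An $\ell_0$-norm attacker overwrites a few features of a testing input. A top-$k$ prediction is certifiably robust if the true label provably stays among the $k$ returned labels under every such attack. Randomized ablation (Levine & Feizi, 2020) gives $\ell_0$-norm guarantees for an arbitrary base classifier by showing it only $e$ random features out of $d$. Jia et al. (2022) derived its top-$k$ certificate, which to our knowledge is still the strongest for this model.

However, their tightness theorem leaves two questions open. First, it has a gap of one feature when $k>1$. Second, it concerns only the *vote*, i.e., the classifier that returns the $k$ most frequent labels. The vote ignores which subsets of features produced each label, so another classifier might certify much more from the same predictions.

**Our work:** We treat top-$k$ prediction as list decoding. Each label may declare $r$ features corrupted, and it is scored by the votes it receives from subsets that avoid them. The true label can declare the attacked features, so it keeps all the votes on which the existing certificate relies. Its competitors lose every subset that meets all of their declared sets. This gives a stronger certificate, and Hall's theorem gives a matching impossibility result for all classifiers.

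A list of $k$ labels can also hedge among attacks of different sizes. Suppose one classifier must serve confidence levels whose best radii differ by a factor $Q$. We show that it loses a factor $(1+Q^{1/k})/2$, up to an additive term in the radius.

We make the following contributions:

- We derive a top-$k$ certificate that dominates that of Jia et al. at every given budget (Theorem 1).
- We prove that their radius is exactly tight for the vote for every $k$ (Theorem 2), and we find the exact limit for arbitrary classifiers (Theorem 3).
- We find the trade-off between list size and radius when the budget is unknown (Theorem 4).
- We give a prediction algorithm that does not search over sets of features (Theorem 5).

## 2 Theoretical Results

### 2.1 Building a smoothed classifier via list decoding

Let $f$ be a deterministic base classifier with $c>k$ labels. A *mask* $S$ is a set of $e$ of the $d$ features, and $\mu$ is the uniform distribution on the $N=\binom de$ masks. The ablated input $\mathbf x_S$ keeps the features of $\mathbf x$ in $S$ and replaces the others by a special symbol. Every feature takes at least two values. The label probabilities are $p_j(\mathbf x)=\mu\{S:f(\mathbf x_S)=j\}$. The letter $e$ always denotes the mask size.

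For a set $T$ of features, let $\mathcal G(T)$ be the family of masks that avoid $T$. If $|T|=r$, this family has measure
$$
q(r)=\frac{\binom{d-r}{e}}{\binom de}=\prod_{m=0}^{e-1}\Big(1-\frac r{d-m}\Big)_+ .
$$
We write $\Delta(r)=1-q(r)$. The product formula gives
$$
q(r+r')\le q(r)\,q(r')\le q(r)\exp(-r'e/d). \tag{1}
$$

Given a budget $r$, we define the *score* of label $j$ at an input $\mathbf z$ as
$$
s_j^r(\mathbf z)=\max_{|T|=r}\ \mu\{S\in\mathcal G(T):f(\mathbf z_S)=j\}.
$$
Our classifier $g_k^r$ returns the $k$ labels with the largest scores, breaking ties arbitrarily. The vote is $g_k^0$.

### 2.2 Deriving the certified radius

**The existing certificate:** Suppose we have bounds in $[0,1]$ such that
$$
p_l(\mathbf x)\ge\underline{p_l},\qquad p_j(\mathbf x)\le\overline p_j\quad(j\ne l). \tag{2}
$$
Following Jia et al., we round the lower bound up and the upper bounds down to multiples of $1/N$. Take the $k$ labels other than $l$ with the largest upper bounds. Let $\Upsilon_t$ consist of the $t$ of them with the smallest bounds, and set
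$$
b_t=\min\Big\{\sum_{j\in\Upsilon_t}\overline p_j,\ 1-\underline{p_l}\Big\}.
$$
Jia et al. certify the vote at radius $r$ when
$$
\underline{p_l}-\Delta(r)>\min_{1\le t\le k}\frac{b_t+\Delta(r)}{t}. \tag{3}
$$

**Derivation goal:** The right-hand side of (3) lets $t$ competitors share all attacked masks. We aim to subtract the attacked masks that none of them can use. Let $H_s(r)$ be the smallest probability that a random mask meets each of $s$ sets of $r$ features, over all choices of the sets. Lemma 1 in Appendix A shows that
$$
H_s(r)=\sum_{i=0}^s(-1)^i\binom si q(ir)\qquad\text{when } sr\le d.
$$

**Theorem 1 (Certified Radius for Top-$k$ Predictions).** *Suppose (2) holds, $0\le r\le d$, and*
$$
\underline{p_l}-\Delta(r)>\min_{1\le t\le k}\frac{b_t+\Delta(r)-H_{t+1}(r)}{t}. \tag{4}
$$
*Then $l\in g_k^r(\mathbf x+\delta)$ for all $\|\delta\|_0\le r$.*

*Proof.* See Appendix A. ∎

**Comparing with Jia et al. (2022):** Condition (3) implies (4). Hence, for every base classifier, dataset, and budget $r$, the certified top-$k$ accuracy of $g_k^r$ at radius $r$ is at least that of the vote. If $r\ge1$ and $e>k$, then every $H_{t+1}(r)$ is positive, so the threshold in (4) is strictly lower.

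The difference in radius can be large. Condition (3) forces $q(r)>1/(k+1)$, and thus $r<(d/e)\ln(k+1)$. In contrast, when $\underline{p_l}=1$, the term $t=1$ shows that (4) holds for every $r\le(d-e)/2$.

### 2.3 Proving exact tightness

We first show that no better analysis of the vote is possible from these bounds.

**Theorem 2 (Exact Tightness for the Vote).** *Assume $\underline{p_l}+\sum_{j\in\Upsilon_k}\overline p_j\le1\le\underline{p_l}+\sum_{j\ne l}\overline p_j$. If (3) fails at $r=\|\delta\|_0$, then some base classifier satisfies (2) and has $k$ labels $j\ne l$ with $p_j(\mathbf x+\delta)\ge p_l(\mathbf x+\delta)$.*

*Proof.* See Appendix B. ∎

Jia et al. make the same two assumptions and also allow ties, so Theorem 2 closes their gap.

Next, we allow arbitrary classifiers. A *top-$k$ rule* is any map from a base classifier and an input to a set of $k$ labels. It may inspect all of $f$ and use unlimited computation. A rule *meets the requirement* $(r,a)$ if, for all $f,\mathbf x,l$ with $p_l(\mathbf x)\ge a$, it returns $l$ at every input within $\ell_0$-distance $r$ of $\mathbf x$.

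**Theorem 3 (Exact Limit for All Rules).** *Let $\mathcal R$ be a set of requirements $(r,a)$, each with $(k+1)r\le d$ and with $a\in[0,1]$ a multiple of $1/N$. A single top-$k$ rule can meet all of them if and only if, for every $(r_0,a_0),\dots,(r_k,a_k)\in\mathcal R$ (repetitions allowed), some nonempty $I\subseteq\{0,\dots,k\}$ satisfies*
$$
\sum_{i\in I}\big(a_i-\Delta(r_i)\big)>\sum_{\emptyset\ne J\subseteq I}(-1)^{|J|+1}\,q\Big(\sum_{i\in J}r_i\Big). \tag{5}
$$
*In particular, one such requirement $(r,a)$ can be met if and only if*
$$
a>\Delta(r)+\frac{1-H_{k+1}(r)}{k+1}, \tag{6}
$$
*and in that case $g_k^r$ meets it.*

*Proof.* See Appendix C. ∎

With the same information, (3) requires $a>\Delta(r)+1/(k+1)$.

### 2.4 Certifying without knowing the budget

The classifier $g_k^r$ depends on $r$. Some such dependence is needed to dominate (3), because a rule that honors (3) at $r=0$ agrees with the vote whenever there are no ties. We now ask how well one rule can serve many confidence levels. For $a>1/2$, define
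$$
\Lambda(a)=\max\{r:q(r)>2(1-a)\}.
$$

**Theorem 4 (List Size versus Unknown Budget).** *Fix integers $1\le\Lambda_-\le\Lambda_+\le d-e$, and let*
$$
\rho=(\Lambda_+/\Lambda_-)^{1/k},\qquad v=\frac d{2e}\ln(2k)+2.
$$
*Consider all levels $a\in(1/2,1]$ with $\Lambda_-\le\Lambda(a)\le\Lambda_+$.*

1. *A single top-$k$ rule meets $\big(\lfloor\frac{\Lambda(a)}{1+\rho}\rfloor,a\big)$ for all these $a$.*
2. *If $(k+1)\big(\frac{\Lambda_+}{1+\rho}+v\big)\le d$, then no top-$k$ rule meets $\big(\lfloor\frac{\Lambda(a)}{1+\rho}+v\rfloor,a\big)$ for all these $a$.*

*Proof.* See Appendix D. ∎

Taking $\Lambda_-=\Lambda_+$ shows, under the condition in part 2, that the best radius at one value of $\Lambda$ is $\Lambda/2$ up to the additive term $v$. Serving the whole range therefore costs a factor $(1+\rho)/2$. Taking $\Lambda_-=\lceil d/e\rceil$ and $\Lambda_+=d-e$ gives one rule with radius at least $\lfloor\Lambda(a)/(1+e^{1/k})\rfloor$ throughout that range. Thus, $k\ge\log_2e$ labels give radius at least $\lfloor\Lambda(a)/3\rfloor$.

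### 2.5 Computing the prediction

Checking (4) uses the same Monte Carlo bounds as checking (3). Prediction is harder, because the score maximizes over $\binom dr$ sets. We avoid this search by allowing the declared set to change while the mask is drawn. The relaxed score keeps almost the same certificate and can be estimated by sampling.

**Theorem 5 (Dimension-Free Prediction).** *Let $(k+1)r\le d-e$ and $\varepsilon,\alpha\in(0,1/2)$. There is a randomized top-$k$ classifier that uses*
$$
c\,\log(c/\alpha)\,(k/\varepsilon)^{O(\log(1/\varepsilon))}
$$
*evaluations of $f$, and $\mathrm{poly}(d)$ times as many other operations, with the following guarantee. Suppose (2) holds and the left-hand side of (4) exceeds its right-hand side by at least $\varepsilon$. Then, for each $\|\delta\|_0\le r$, the classifier returns $l$ at $\mathbf x+\delta$ with probability at least $1-\alpha$.*

*Proof.* See Appendix E. ∎

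## 3 Evaluation

**Setup:** We evaluate the formulas with the CIFAR10 parameters of Jia et al., namely $d=1024$, $e=50$, and $k=3$. Both certificates receive only $\underline{p_l}$. These are numerical values of the bounds, and no networks were trained.

**Comparison results:** Table 1 shows the largest budget that each certificate supports. By Theorem 3, no rule can improve our first three entries. The gain grows with the confidence of the base classifier.

**Table 1: Largest certified number of perturbed pixels.**

| $\underline{p_l}$ | 0.9 | 0.99 | 0.999 | 1 |
|---|---|---|---|---|
| Jia et al. (2022) | 20 | 26 | 27 | 27 |
| Theorem 1 | **24** | **47** | **67** | **at least 487** |

The rule of Theorem 4 with $\Lambda_-=21$ and $\Lambda_+=974$ certifies 212 pixels at $\underline{p_l}=1$. It is weaker than the vote at the low end of its range.

## 4 Related Work

**Randomized smoothing for $\ell_0$-norm robustness:** Cohen et al. (2019) derived a tight $\ell_2$-norm certificate for Gaussian smoothing, and Jia et al. (2020) extended it to top-$k$ predictions. Lee et al. (2019) and Levine & Feizi (2020) derived $\ell_0$-norm certificates for top-1 predictions. The closest work to ours is Jia et al. (2022). We take from it the model and the idea of averaging over the $t$ weakest competitors.

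Later defenses change the noise (Scholten et al., 2023), the model class (Pal et al., 2024), or the ensemble (Hammoudeh & Lowd, 2023). Their accuracies are not directly comparable with our bounds. The last of these certifies top-$k$ predictions by voting over disjoint groups of features, so groups of size $e$ give a radius below $d/e$. It also adopts run-off elections (Rezaei et al., 2023), which change the top-1 aggregation using logits. Zhou et al. (2025) certify top-$k$ votes against patches by counting the votes needed to displace the true label. Theorem 2 uses the same kind of count.

**Decoding and trimming:** List decoding is due to Elias (1957), and Charikar et al. (2017) use it for learning from corrupted data. Scoring a hypothesis after discarding its least favorable data is classical (Rousseeuw, 1984). Patch defenses test candidate attack locations by masking them (McCoyd et al., 2020; Xiang et al., 2022). Tramèr (2022) obtains robust classifiers from minimum-distance decoding. The case $k=1$ of Theorem 1 is a two-candidate argument of this type, and our focus is $k\ge2$.

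**Nested expectations:** The lower-tail functional in Appendix E is a rescaled conditional value-at-risk (Rockafellar & Uryasev, 2000). The use of Picard iteration to avoid a cost exponential in the number of nestings follows Beck et al. (2020). We prove the estimate that we need directly.

## 5 Conclusion

In this work, we strengthen the $\ell_0$-norm certificate of randomized ablation for top-$k$ predictions by replacing the vote with list decoding. The certificate is exactly optimal among all rules when it is based on the true label's probability and $(k+1)r\le d$. We also show how the list size controls the cost of an unknown budget. We do not claim optimality among all rules for arbitrary vectors of upper bounds, and the algorithm of Theorem 5 is not yet practical. Settling the general case and predicting in time polynomial in $1/\varepsilon$ remain open.

## A Proof of Theorem 1

We begin with the lemma behind the formula for $H_s(r)$.

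**Lemma 1.** *Among sets of features with prescribed sizes summing to at most $d$, pairwise disjoint sets minimize the probability that a random mask meets all of them.*

*Proof.* Suppose a feature $u$ lies in $T_i$ and in another set. Then some feature $w$ lies in none of the sets. Replace $u$ by $w$ in $T_i$, which enlarges the union.

Let $S$ meet all the new sets but not all the old ones. Then $S$ avoids the old $T_i$ and contains $w$. The mask $(S\setminus\{w\})\cup\{u\}$ meets all the old sets and avoids the new $T_i$. This map is injective, so the replacement does not increase the probability. After finitely many replacements, the sets are disjoint. ∎

For disjoint sets, the formula follows by inclusion–exclusion.

Now let $\mathbf z=\mathbf x+\delta$. Choose a set $T$ of exactly $r$ features containing the perturbed ones. Then $\mathbf z_S=\mathbf x_S$ for all $S\in\mathcal G(T)$.

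**Deriving a lower bound on the score of $l$:** Using $T$ in the definition of the score gives
$$
s_l^r(\mathbf z)\ge\mu\{S\in\mathcal G(T):f(\mathbf x_S)=l\}\ge p_l(\mathbf x)-\Delta(r). \tag{7}
$$

**Deriving an upper bound for the competitors:** Let $\Gamma$ be any $k$ labels other than $l$, and fix $t\le k$. Let $R$ consist of the $t$ labels of $\Gamma$ with the smallest upper bounds. The $i$-th largest bound in $\Gamma$ is at most the $i$-th largest bound among all labels other than $l$. Hence $\sum_{j\in R}\overline p_j\le\sum_{j\in\Upsilon_t}\overline p_j$. Since also $l\notin R$, we have $\sum_{j\in R}p_j(\mathbf x)\le b_t$.

For $j\in R$, let $T_j$ attain the score of $j$, and let $\mathcal A_j=\{S\in\mathcal G(T_j):f(\mathbf z_S)=j\}$. These families are disjoint. We split their union into two parts.

- On the part inside $\mathcal G(T)$, we have $f(\mathbf x_S)\in R$. This part has measure at most $b_t$.
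- A mask in the other part meets $T$, but does not meet all $t+1$ sets $T$ and $T_j$, $j\in R$. This part has measure at most $\Delta(r)-H_{t+1}(r)$.

Therefore,
$$
\min_{j\in\Gamma}s_j^r(\mathbf z)\le\frac1t\sum_{j\in R}\mu(\mathcal A_j)\le\frac{b_t+\Delta(r)-H_{t+1}(r)}t. \tag{8}
$$

**Deriving the certificate:** By (4), (7), and (8), every set of $k$ other labels contains a label whose score is strictly below that of $l$. Thus $l\in g_k^r(\mathbf z)$. ∎

## B Proof of Theorem 2

Let $T$ be the set of perturbed features and $\mathbf z=\mathbf x+\delta$. Define the integers $D=N\Delta(r)$, $P_l=N\underline{p_l}$, $P_j=N\overline p_j$ for $j\ne l$, and $Y=P_l-D$. For the $D$ masks meeting $T$, the inputs $\mathbf z_S$ differ from each other and from all ablations of $\mathbf x$. We may therefore label them freely.

**Case I: $Y\le0$.** Set $f(\mathbf x_S)=l$ on $P_l$ masks that meet $T$. Distribute the other ablations of $\mathbf x$ among the other labels within their bounds, which is possible because $P_l+\sum_{j\ne l}P_j\ge N$. Give every free input a label other than $l$. Then $p_l(\mathbf z)=0$, and the claim follows.

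**Case II: $Y>0$.** Set $f(\mathbf x_S)=l$ on all masks meeting $T$ and on $Y$ further masks. The remaining $N-P_l$ masks avoid $T$. By the two assumptions, we can give exactly $P_j$ of them to each $j\in\Upsilon_k$ and distribute the rest within the bounds.

The labels of $\Upsilon_k$ with $P_j<Y$ form a set $\Upsilon_t$, possibly empty. Because (3) fails, their total deficit satisfies
$$
\sum_{j\in\Upsilon_t}(Y-P_j)=tY-\sum_{j\in\Upsilon_t}P_j\le D.
$$
Give $Y-P_j$ free inputs to each such $j$, and give the remaining free inputs a label other than $l$. At $\mathbf z$, label $l$ has exactly $Y$ votes, and every label of $\Upsilon_k$ has at least $Y$. ∎

## C Proof of Theorem 3

Here and in Appendix D, we name $k+1$ of the labels $0,\dots,k$.

**Lemma 2.** *Let $T_0,\dots,T_k$ be disjoint sets of sizes $r_0,\dots,r_k$. Let $\mathcal A_i\subseteq\mathcal G(T_i)$ be disjoint families with $\mu(\mathcal A_i)\ge a_i-\Delta(r_i)$. Then no top-$k$ rule meets all the requirements $(r_i,a_i)$.*

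*Proof.* Call two values of each feature $0$ and $1$. Let $\mathbf z$ be the all-zero input and $\mathbf x_i$ the indicator vector of $T_i$. Set $f(\mathbf z_S)=i$ for $S\in\mathcal A_i$, and set $f((\mathbf x_i)_S)=i$ whenever $S$ meets $T_i$. An ablation of the second kind shows a $1$ in $T_i$, so it is not an ablation of $\mathbf z$ or of another $\mathbf x_j$. The assignments are therefore consistent, and we extend $f$ arbitrarily.

We have $p_i(\mathbf x_i)\ge\Delta(r_i)+\mu(\mathcal A_i)\ge a_i$ and $\|\mathbf x_i-\mathbf z\|_0=r_i$. A rule meeting all the requirements would return $k+1$ labels at $\mathbf z$. ∎

Let $U(I)$ denote the right-hand side of (5). For disjoint sets $T_i$ of sizes $r_i$, inclusion–exclusion gives $\mu(\bigcup_{i\in I}\mathcal G(T_i))=U(I)$. For arbitrary sets of these sizes, this measure is at most $U(I)$ by Lemma 1.

**Sufficiency:** At an input $\mathbf z$, list every label $j$ such that $s_j^r(\mathbf z)\ge a-\Delta(r)$ for some $(r,a)\in\mathcal R$. By (7), the list contains every required label.

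Suppose it contains $k+1$ labels, with associated requirements $(r_i,a_i)$ and maximizing sets $T_i$. The masks counted by their scores form disjoint subfamilies of the $\mathcal G(T_i)$. Thus $\sum_{i\in I}(a_i-\Delta(r_i))\le U(I)$ for every $I$, contradicting (5). The list therefore has at most $k$ labels, and we pad it to size $k$.

**Necessity:** We use the following form of Hall's theorem (Hall, 1935). Finite sets $G_i$ have disjoint subsets of prescribed sizes $n_i$ if and only if $\sum_{i\in I}n_i\le|\bigcup_{i\in I}G_i|$ for every $I$.

Suppose that for some $k+1$ requirements, (5) fails for every nonempty $I$. Choose disjoint sets $T_i$ of sizes $r_i$, and define the integers $n_i=\max\{0,N(a_i-\Delta(r_i))\}$. For any $I$, applying the failure of (5) to $\{i\in I:n_i>0\}$ verifies Hall's condition for the families $\mathcal G(T_i)$. Hall's theorem then supplies the families needed in Lemma 2.

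**A single requirement:** With $s=|I|$, condition (5) reads $a-\Delta(r)>(1-H_s(r))/s$. For disjoint sets $T_1,\dots,T_s$ of size $r$,
$$
1-H_s(r)=\sum_{i=1}^s\mu\{S:S\text{ avoids }T_i\text{ and meets each of }T_1,\dots,T_{i-1}\}.
$$
By symmetry, the terms are nonincreasing in $i$. Their average is therefore smallest at $s=k+1$, which gives (6). Finally, take $\underline{p_l}=a$ and $\overline p_j=1$, so that $b_k=1-a$. The term $t=k$ of (4) then rearranges to (6), so $g_k^r$ meets the requirement. ∎

## D Proof of Theorem 4

**Constructing the rule:** For each integer $L\in[\Lambda_-,\Lambda_+]$, let $r(L)=\lfloor L/(1+\rho)\rfloor$. At an input $\mathbf z$, list label $j$ if, for some such $L$,
$$
s_j^{r(L)}(\mathbf z)>q(r(L))-\tfrac12q(L). \tag{9}
$$
Suppose $p_l(\mathbf x)\ge a$, $L=\Lambda(a)$, and $\|\mathbf z-\mathbf x\|_0\le r(L)$. By (7), the score of $l$ is at least $q(r(L))-(1-a)$. Since $1-a<q(L)/2$, label $l$ is listed.

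Now suppose $k+1$ labels are listed, with witnesses $L_0\le\dots\le L_k$ and maximizing sets $T_i$. Since $L_k/L_0\le\rho^k$, some $i$ has $L_{i+1}\le\rho L_i$. Then
$$
|T_i\cup T_{i+1}|\le\frac{L_i+L_{i+1}}{1+\rho}\le L_i,
$$
so $\mathcal G(T_i)\cap\mathcal G(T_{i+1})$ has measure at least $q(L_i)$.

By (9), the masks in this intersection with $f(\mathbf z_S)\ne i$ have measure below $q(L_i)/2$. Those with $f(\mathbf z_S)\ne i+1$ have measure below $q(L_{i+1})/2\le q(L_i)/2$. Every mask is of at least one of these kinds, a contradiction. Padding the list to size $k$ proves part 1.

**Proving optimality:** For $i=0,\dots,k$, define
$$
L_i=\lfloor\Lambda_-\rho^i\rfloor,\qquad a_i=1-\tfrac12q(L_i+1),\qquad r_i=\Big\lfloor\frac{L_i}{1+\rho}+v\Big\rfloor.
$$
The function $q$ is strictly decreasing on $\{0,\dots,d-e+1\}$, so $\Lambda(a_i)=L_i\in[\Lambda_-,\Lambda_+]$. By assumption $\sum_ir_i\le d$, so we can choose disjoint sets $T_i$ of sizes $r_i$.

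For $i<j$, the inequalities $L_j\ge L_{i+1}>\rho L_i-1$ and $\rho\ge1$ give
$$
r_i+r_j>\frac{L_i+L_j}{1+\rho}+2v-2>L_i+2v-\frac52>L_i+1+\frac de\ln(2k).
$$
By (1), $q(r_i+r_j)\le q(L_i+1)/(2k)$. The families $\mathcal A_i=\mathcal G(T_i)\setminus\bigcup_{j>i}\mathcal G(T_j)$ are disjoint, and a union bound gives
$$
\mu(\mathcal A_i)\ge q(r_i)-\tfrac12q(L_i+1)=a_i-\Delta(r_i).
$$
Lemma 2 now proves part 2. ∎

## E Proof of Theorem 5

The right-hand side of (4) is nonnegative, and its left-hand side is at most $q(r)$. We may therefore assume $q(r)\ge\varepsilon$, since otherwise there is nothing to guarantee. Set $\lambda=\ln(1/\varepsilon)$ and $\beta=\varepsilon/(2k\lambda)$.

**Drawing the mask in blocks:** Draw the features of $S$ one at a time without replacement. Give position $m\in\{0,\dots,e-1\}$ the weight $r/(d-m)$. The weights sum to at most $-\ln q(r)\le\lambda$.

Group consecutive positions into blocks, starting a new block whenever the next position would push the weight of the current nonempty block above $\beta$. Each block is a single position or has weight at most $\beta$. Two consecutive blocks weigh more than $\beta$ together, so the number of blocks is $B\le2\lambda/\beta+1$.

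Let $X_i$ be the sequence of features drawn in the first $i$ blocks, and let
$$
h_i=1-\prod_{m\in\text{block }i}\Big(1-\frac r{d-m}\Big).
$$
This is the probability that block $i$ meets a given set of $r$ undrawn features. It is at most the weight of the block, so $\sum_ih_i\le\lambda$.

**Relaxing the score:** A *pruning* is a sequence of events $E_0\supseteq\dots\supseteq E_B$ such that $E_0$ is certain, $E_i$ is determined by $X_i$, and $\Pr(E_i\mid X_{i-1})=1-h_i$ on $E_{i-1}$. It *survives block $i$* if $E_i$ occurs. For every set $T$ of size $r$, the events "$X_i$ avoids $T$" form a pruning. Define
$$
\sigma_j(\mathbf z)=\max_{\text{prunings}}\Pr\big(f(\mathbf z_S)=j\text{ and }E_B\big).
$$

**Lemma 3.** *For any $s\le k+1$ prunings, the probability that none survives block $B$ is at least $H_s(r)-\binom s2\beta\lambda$.*

*Proof.* For $0\le u\le s$, let $W_i(u)$ be the probability that the draws after block $i$ meet each of $u$ given disjoint sets of $r$ undrawn features. Such sets exist because $sr\le d-e$. We have $W_0(s)=H_s(r)$ and $W_B(u)=\mathbb I(u=0)$.

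The function $W_i$ is nonincreasing. It is also convex, since its second difference at $u$ is the probability of meeting $u$ of the sets and avoiding two more. Fix $u\ge1$ and put $D=W_i(u-1)-W_i(u)\ge0$. For every integer $0\le K\le u$,
$$
0\le W_i(u-K)-W_i(u)-KD\le\mathbb I(K\ge2). \tag{10}
$$

First, let $K$ count how many of $u$ disjoint undrawn sets are met by block $i$. Then $\mathbb EK=uh_i$ and $W_{i-1}(u)=\mathbb EW_i(u-K)$. A single position cannot meet two sets. For a longer block, we apply (1) to the block and its pool of undrawn features. It shows that the block meets two given sets with probability at most $1-2(1-h_i)+(1-h_i)^2=h_i^2\le\beta h_i$. The upper bound in (10) yields
$$
W_{i-1}(u)\le W_i(u)+uh_iD+\tbinom s2\beta h_i.
$$

Next, let $Z_i$ count the prunings that survive block $i$. Given $X_{i-1}$ with $Z_{i-1}=u$, the expected number lost in block $i$ is also $uh_i$. The lower bound in (10) yields
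$$
\mathbb E[W_i(Z_i)\mid X_{i-1}]\ge W_i(u)+uh_iD\ge W_{i-1}(u)-\tbinom s2\beta h_i.
$$
The inequality between the outer terms is trivial for $u=0$. Taking expectations and summing over $i$ proves the lemma. ∎

**Certifying the relaxed score:** We repeat Appendix A. Avoiding $T$ is a pruning, so (7) holds for $\sigma_l$. For $j\in R$, let $\mathcal A_j$ be the event attaining $\sigma_j$. These events are disjoint, and their union has probability at most $b_t$ on the event that $S$ avoids $T$.

Apply Lemma 3 to their $t$ prunings and the pruning of $T$. It bounds the rest of the union by $\Delta(r)-H_{t+1}(r)+\binom{t+1}2\beta\lambda$. Thus (8) holds for the relaxed scores with an extra term $(t+1)\beta\lambda/2\le\varepsilon/2$. Consequently, every set of $k$ other labels contains a label $j$ with $\sigma_j\le\sigma_l-\varepsilon/2$. It suffices to estimate every $\sigma_j$ within $\varepsilon/5$ and return the labels with the $k$ largest estimates.

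**Deriving a recursion:** Fix $j$ and let $F=\mathbb I(f(\mathbf z_S)=j)$. For a random variable $Y$ with quantile function $Q_Y$, define its lower tail as $\tau_h(Y)=\int_0^hQ_Y(w)\,dw$. We use two properties.

- (a) Changing $Y$ by at most $\eta$ pointwise changes $\tau_h(Y)$ by at most $h\eta$.
- (b) If $Y\in[0,1]$, the lower tail of the empirical distribution of $M$ independent samples has expected absolute error at most $1/(2\sqrt M)$.

For (b), the error is at most the area between the two quantile functions. This equals the area between the two distribution functions, whose difference has mean zero and variance at most $1/(4M)$ at each point.

Let $V_i(X_i)\in[0,1]$ be the largest conditional probability of both $F=1$ and survival to the end, given $X_i$ and survival so far. Then $V_B=F$ and $V_0=\sigma_j$. The extensions of a prefix by block $i$ are equally likely, and a fraction $h_i$ of them is a whole number of extensions. An optimal pruning discards those with the smallest values. Hence
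$$
V_{i-1}=\mathbb E[V_i\mid X_{i-1}]-\tau_{h_i}(V_i\mid X_{i-1}),
$$
where the last term is the lower tail of the conditional distribution. Telescoping gives
$$
V_i=\mathbb E\Big[F-\sum_{m>i}\tau_{h_m}(V_m\mid X_{m-1})\ \Big|\ X_i\Big]. \tag{11}
$$

**Estimating the recursion:** We define a procedure $\mathrm{Est}_n(i,X_i)$ with a sample size $M\ge2$. For $n=0$, it returns $0$. For $n\ge1$, it performs the following steps.

1. Draw $M$ independent completions of $X_i$ and evaluate $F$ on each.
2. For each completion and each $m>i$, draw $M$ independent extensions of its prefix $X_{m-1}$ by one block. Call $\mathrm{Est}_{n-1}(m,\cdot)$ on each extension. Let $\widehat\tau_m$ be the lower tail at level $h_m$ of the $M$ answers.
3. Return the average of $F-\sum_{m>i}\widehat\tau_m$ over the completions.

Let $\gamma=\varepsilon^2/10$. A call with $n\ge1$ is *good* if its output would be within $\gamma$ of $V_i(X_i)$ were all its recursive answers replaced by the exact values $V_m$. That idealized output is an average of $M$ independent variables in $[-\lambda,1]$. By (11) and (b), its bias is at most $B/(2\sqrt M)$. If $M\ge(B/\gamma)^2$, Hoeffding's inequality shows that, given its arguments, a call fails to be good with probability at most
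$$
2\exp\Big(-\frac{M\gamma^2}{2(1+\lambda)^2}\Big). \tag{12}
$$

Suppose all calls are good. Let $\eta_n(i)$ be the largest error among calls with parameters $n$ and $i$. Then $\eta_0(i)\le1$, and (a) gives
$$
\eta_n(i)\le\gamma+\sum_{m>i}h_m\,\eta_{n-1}(m).
$$
We unroll this inequality and use $\sum_{m_1<\dots<m_u}h_{m_1}\cdots h_{m_u}\le\lambda^u/u!$ to obtain
$$
\eta_n(0)\le\gamma\exp(\lambda)+\frac{\lambda^n}{n!}\le\frac\varepsilon{10}+2^{-n}\exp(2\lambda).
$$
For $n=\lceil\log_2(10/\varepsilon^3)\rceil$, this is at most $\varepsilon/5$.

**Bounding the cost:** There are at most $(BM^2)^n$ calls with a positive subscript, and each evaluates $f$ at $M$ inputs. Moreover, $B\le4k\lambda^2/\varepsilon+1$. Take $M=\lceil(k/\varepsilon)^C\rceil$ for a sufficiently large absolute constant $C$. By (12) and a union bound, all calls are good with probability at least $3/4$.

One run uses $(k/\varepsilon)^{O(\log(1/\varepsilon))}$ evaluations, and the remaining work is sampling, sorting, and averaging. The median of $O(\log(c/\alpha))$ independent runs estimates $\sigma_j$ within $\varepsilon/5$ with probability at least $1-\alpha/c$. A union bound over the $c$ labels completes the proof. ∎
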